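# Learning to Simulate at the Optimal Rate: Distribution-Free Bounds for Generative Metamodeling via Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative metamodel replaces a slow stochastic simulator with a fast sampler learned from offline runs. For quantile-regression-based generative metamodeling (QRGMM), Hong, Hou, Zhang, and Zhang proved convergence in distribution, without a rate, under a correct linear model and density conditions. We prove a finite-sample bound for the entire conditional distribution function. With $n$ runs, $p$ covariates, and grid size $m$, the Kolmogorov error is $O(\sqrt{p/n}+1/m)$ inside the convex hull of the design, plus a multiple of the misspecification error. The constant is explicit and depends only on the design and the depth of the query point. No density, moment, or tail condition is needed. The rate is minimax optimal, and the dependence on depth is sharp for QRGMM. Outside the hull, QRGMM can converge arbitrarily slowly. We introduce an offline post-processing step that restores the root-$n$ rate throughout the interior of the covariate domain.

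## 1. Introduction

Decisions that must be made within seconds leave no time to run a detailed simulation model. One remedy is to run the model in advance and learn a sampler that imitates its output $Y(x)$ at any covariate value $x$. The decision-maker can then estimate whichever probability or quantile turns out to matter. Since that choice is made after training, the sampler must be accurate over the whole output distribution.

Hong et al. (2023) call such samplers *generative metamodels* and construct them by QRGMM. The algorithm fits linear quantile regressions on a grid of spacing $1/m$, interpolates, and evaluates the result at a uniform random level. Their Theorem 1 shows that, for each $x$, the generated distribution function converges uniformly to the true one as $n,m\to\infty$. It assumes a correct linear model, two-sided density bounds on every middle range of levels, and convergence of density-weighted design matrices. Their rate result, Proposition 4, covers only quantiles in a fixed middle interval. Liang and Zhang (2026) reduce the grid size under additional smoothness, with an analysis that is also confined to a middle interval.

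This leaves a basic question: *How many simulation runs are needed to learn the whole distribution?* Without covariates, the inequality of Dvoretzky, Kiefer, and Wolfowitz (1956) gives an error of order $n^{-1/2}$ for every output distribution. We seek its counterpart for QRGMM.

The closest earlier result is due to Portnoy (1984). He proved tightness of the distribution function process of Bassett and Koenker (1982), which is evaluated at the design centroid, for i.i.d. errors under regularity conditions. Process theory at general covariates assumes densities bounded away from zero at the levels considered (Chernozhukov et al. 2010, 2013; Chao et al. 2017; Belloni et al. 2019). Results that reach extreme levels restrict the tails (Gutenbrunner et al. 1993; Chernozhukov 2005). Nonparametric generative methods allow richer dependence on $x$, with rates in integrated losses (Schmidt-Hieber and Zamolodtchikov 2024; Chai et al. 2026). To our knowledge, no distribution-free finite-sample bound is available for the Kolmogorov error of linear quantile regression at a given covariate value.

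Our first contribution is such a bound for the unmodified algorithm (Theorem 1). It holds for every simulator, design, and grid size, simultaneously over all covariate values, and has no logarithmic factor in $n$. The key step compares a fitted quantile with the true quantile at a shifted level. This avoids dividing by a density, so the tails need no separate treatment. We also recover Theorem 1 of Hong et al. without its density conditions (Proposition 2).

Our second contribution concerns optimality. No metamodeling method improves the dependence on sample size, dimension, or confidence level (Theorem 2). For QRGMM, the dependence on the depth of $x$ in the design is also sharp. Outside the design's convex hull, the assumptions of Hong et al. imply no rate at all (Proposition 3).

Finally, we treat covariates outside the hull. QRGMM loses at most a logarithmic factor there under mild conditions (Theorem 3). A post-processing step removes both that factor and the conditions on the output density. For well-conditioned designs in fixed dimension that avoid the boundary of the domain, it attains the minimax order at each covariate value (Theorem 4).

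Sections 2 and 3 describe the problem and the algorithm. Section 4 establishes the rate, and Section 5 discusses its optimality and the choice of $m$. Section 6 gives the extensions, and Section 7 concludes. Proofs are in the supplementary materials.

## 2. Problem Formulation

For $x\in\mathcal X\subset\mathbb R^p$, let the output $Y(x)\in\mathbb R$ have distribution function $F(y|x)$ and quantile function $Q(\tau|x)=\inf\{y:F(y|x)\ge\tau\}$. Atoms and gaps in the support are allowed. We extend every nondecreasing function on $(0,1)$ by $-\infty$ at levels $\tau\le0$ and $+\infty$ at levels $\tau\ge1$.

The design points $x_1,\dots,x_n\in\mathcal X$ are fixed and span $\mathbb R^p$. Random designs are handled by conditioning. The outputs are independent, so we may write
$$y_i=Q(U_i|x_i),\qquad U_1,\dots,U_n\ \text{i.i.d. }\mathsf{Unif}(0,1).$$
A metamodeling method maps the dataset to distribution functions $\hat F(\cdot|x)$. Its error at $x$ is
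$$K(x)=\sup_{y\in\mathbb R}|\hat F(y|x)-F(y|x)|.$$

**Remark 1.** The random variable $K(x)$ measures the metamodel that was actually trained. The proof in Hong et al. (2023) also averages over the dataset. Bounds on $K(x)$ are stronger, since $\sup_y|\mathbb E\hat F(y|x)-F(y|x)|\le\mathbb EK(x)$.

## 3. Quantile-Regression-Based Generative Metamodeling

### 3.1. Framework

Let $\rho_\tau(u)=(\tau-\mathbb I\{u\le0\})u$, and let $\tilde\beta(\tau)$ be any minimizer of $\sum_i\rho_\tau(y_i-x_i^\top b)$ over $b\in\mathbb R^p$. Fix $m\ge2$ and put $\tau_j=j/m$.

**Algorithm 1 (QRGMM; Hong et al. 2023).**

- **Offline stage.** Compute $\tilde\beta(\tau_j)$ for $j=1,\dots,m-1$. Let $\hat\beta$ interpolate these vectors linearly, and keep it constant on $(0,\tau_1]$ and $[\tau_{m-1},1)$.
- **Online stage.** Given $x$, draw $U\sim\mathsf{Unif}(0,1)$ and return $x^\top\hat\beta(U)$.

Thus $\hat F(y|x)$ is the Lebesgue measure of $\{u\in(0,1):x^\top\hat\beta(u)\le y\}$. The fitted quantiles may cross.

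### 3.2. Linear Quantile Regression Model

Call a curve $\beta:(0,1)\to\mathbb R^p$ *admissible* if $x^\top\beta(\cdot)$ is nondecreasing for every $x\in\mathcal X$. The *misspecification error* of the simulator is
$$\omega=\inf_{\beta\text{ admissible}}\ \sup_{x\in\mathcal X}\ \sup_y\big|\mathbb P(x^\top\beta(U)\le y)-F(y|x)\big|.$$
Our main theorem allows any $\omega$. Some later results use correct specification, under which $\omega=0$.

**Assumption 1.** There is a curve $\beta$, not necessarily continuous, such that $Q(\tau|x)=x^\top\beta(\tau)$ for all $\tau\in(0,1)$ and $x\in\mathcal X$.

## 4. Rate of Convergence in Distribution

The usual analysis bounds $\tilde\beta(\tau)-\beta(\tau)$, which can be very large where the density is small. We instead measure the error on the scale of quantile levels.

### 4.1. Preliminaries

Write $a^\pm=\max(\pm a,0)$ and $\bar x=n^{-1}\sum_i x_i$. For $d\in\mathbb R^p$, let
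$$S_\pm(d)=\frac1n\sum_i(x_i^\top d)^\pm,\qquad S(d)=S_+(d)+S_-(d),\qquad \|d\|_n^2=\frac1n\sum_i(x_i^\top d)^2.$$
The design enters our bound through
$$\kappa=\max_{d\ne0}\frac{\|d\|_n}{S(d)},\qquad D(x)=\min_{d\ne0,\ x^\top d\ge0}\frac{S_+(d)}{S(d)}.$$

The constant $\kappa$ need not grow with $p$. By Hölder's inequality, $\kappa\le\sqrt3$ whenever $n^{-1}\sum_i(x_i^\top d)^4\le3\|d\|_n^4$ for all $d$.

We call $D(x)\in[0,1]$ the *depth* of $x$. We have $D(\bar x)\ge1/2$. By the separating hyperplane theorem, $D(x)>0$ exactly when $x$ is interior to the convex cone generated by the design. When the first covariate is an intercept, this means that $x$ is in the relative interior of the design's convex hull. In that case $D$ is the expectile depth studied by Cascos and Ochoa (2021).

The simulation noise enters through a single random variable:
$$\Delta=\sup_{d\ne0}\ \sup_{0\le s\le1}\frac1{S(d)}\left|\frac1n\sum_i(x_i^\top d)^+\big(\mathbb I\{U_i\le s\}-s\big)\right|.$$
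Its law depends only on the design. Chernozhukov et al. (2009) use the same pivotal property of quantile scores for finite-sample inference on coefficients.

**Lemma 1.** *We have $\mathbb E\Delta\le6\kappa\sqrt{p/n}$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta\le\kappa\,\frac{6\sqrt p+\sqrt{2\log(1/\delta)}}{\sqrt n}.$$

### 4.2. Comparison Scheme

Compare the fitted hyperplane at level $\tau$ with the true one at level $\tau+\varepsilon$. The next result says that the fitted one lies mostly below: only a fraction of order $\Delta/\varepsilon$ of their total absolute difference has the wrong sign.

**Proposition 1.** *Let $\beta$ be admissible, and let $\omega'\ge0$ satisfy*
$$Q(s-\omega'|x_i)\le x_i^\top\beta(s)\le Q(s+\omega'|x_i)\quad\text{for all }i\text{ and }s\in(0,1).\tag{1}$$
*Let $\tau\in(0,1)$ and $\varepsilon>0$. Take either $w=\tilde\beta(\tau)-\beta(\tau+\varepsilon)$ with $\tau+\varepsilon<1$, or $w=\beta(\tau-\varepsilon)-\tilde\beta(\tau)$ with $\tau-\varepsilon>0$. Then*
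$$\varepsilon\,S_+(w)\le(6\Delta+2\omega')\,S(w).\tag{2}$$

If the difference had the wrong sign at $x$, the fraction would be at least $D(x)$. Hence (2) places each fitted quantile at $x$ between two nearby true quantiles. The following lemma turns this into a bound on distributions.

**Lemma 2.** *Let $q$ be nondecreasing, and suppose $q(\tau_j-\varepsilon)\le q_j\le q(\tau_j+\varepsilon)$ for $j=1,\dots,m-1$. Let $\hat q$ interpolate the $q_j$ as in Algorithm 1. Then the laws of $\hat q(U)$ and $q(U)$ are within Kolmogorov distance $\varepsilon+1/m$. The same holds if the $q_j$ are sorted first.*

### 4.3. Establishing the Rate of Convergence

**Theorem 1.** *For every simulator, every design, and every $m\ge2$, QRGMM has the following properties.*

*(1.a) For all $x\in\mathcal X$ with $D(x)>0$,*
$$K(x)\le\frac{6\Delta+3\omega}{D(x)}+\frac1m.$$

*(1.b) With probability at least $1-\delta$, simultaneously for all such $x$,*
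$$K(x)\le\frac1{D(x)}\left(\kappa\,\frac{36\sqrt p+9\sqrt{\log(1/\delta)}}{\sqrt n}+3\omega\right)+\frac1m.$$

*Both statements remain true if the fitted quantiles are rearranged in increasing order.*

**Remark 2.** The law of $\Delta$ does not involve the simulator. Under Assumption 1, part (1.a) therefore gives finite-sample confidence bands for $F(y|x)$, simultaneous in $y$ and $x$. We have not optimized the numerical constants.

**Corollary 1.** *Let the design points be i.i.d. from a law $\mu$ with a finite, nonsingular second-moment matrix. Let $C\subset\mathcal X$ be a compact subset of the interior of the convex cone generated by the support of $\mu$. Uniformly over simulators satisfying Assumption 1,*
$$\sup_{x\in C}K(x)\le\frac1m+O_{\mathbb P}(n^{-1/2}).$$

A similar comparison gives convergence at every covariate value, including those of depth zero.

**Proposition 2.** *Fix a simulator satisfying Assumption 1. Suppose that $n^{-1}\sum_i x_ix_i^\top$ has a positive definite limit and that $\max_i\|x_i\|=o(\sqrt n)$. Let $n,m\to\infty$. For every $x\in\mathcal X$, $\hat F(y|x)\to F(y|x)$ in probability at each continuity point $y$. If $F(\cdot|x)$ is continuous, then $\mathbb EK(x)\to0$.*

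These hypotheses are a subset of those in Theorem 1 of Hong et al. (2023), so that theorem follows by Remark 1.

## 5. Discussion on Optimality and the Choice of $m$

### 5.1. Minimax Rate

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Suppose that $\mathcal X$ is convex and the first covariate equals one. For every design, every metamodeling method, and every $\delta\in(0,1/8]$, some simulator $Y(x)\sim\mathcal N(\theta^\top x,1)$ satisfies*
$$\mathbb P\left(\sup_{x\in\mathcal X:\,D(x)\ge1/4}K(x)\ge c\min\left\{1,\frac1\kappa\sqrt{\frac{p+\log(1/\delta)}n}\right\}\right)\ge\delta.$$

For bounded $\kappa$ and $m\ge\sqrt{n/p}$, this matches Theorem 1 under correct specification. On this region, an arbitrary linear quantile model is therefore as easy to learn, up to constants, as normal linear regression with known variance.

The grid term is also sharp. The generated law has an atom of mass at least $1/m$, so
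$$K(x)\ge\frac1{2m}\quad\text{whenever }F(\cdot|x)\text{ is continuous}.\tag{3}$$
A grid of order $\sqrt{n/p}$ is thus necessary and sufficient for QRGMM to attain the minimax expected error. Finer grids do not weaken the guarantee, however often the quantiles cross. This justifies, for the whole distribution, the order $\sqrt n$ that Hong et al. recommend from their middle-interval analysis.

### 5.2. The Role of Depth

Let $\mathcal X=\{(1,z):0\le z\le3\}$ and $x^*=(1,2)$. Make $N$ runs at $z=0$, $N$ runs at $z=1$, and $M$ runs at $z=3$, where $0\le M\le N/52$.

**Proposition 3.** *These designs have $\kappa\le3$ and $D(x^*)=M/(M+3N)$. Moreover, the following statements hold for QRGMM.*

*(3.a) There are universal constants $c>0$ and $N_0$ such that, for each $N\ge N_0$, some continuous output law not depending on $x$ gives, for all $M$ and $m$,*
$$\mathbb P\left(K(x^*)\ge c\min\left\{1,\frac1{D(x^*)\sqrt n}\right\}\right)\ge c.$$

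*(3.b) Let $M=0$. For any sequence $a_N\to0$, there is a single simulator satisfying Assumptions 1–3 of Hong et al. (2023) such that $\mathbb EK(x^*)\ge a_N$ for all large $N$ and all $m$.*

Part (3.a) shows that the factor $1/D(x)$ in Theorem 1 cannot be replaced by one of smaller order. Part (3.b) shows that any rate valid at every $x\in\mathcal X$ requires a further assumption or a change to the algorithm. We consider both options next.

## 6. Extensions

### 6.1. Covariates Outside the Design Hull

Let $\mathcal X^+=\{\gamma:x^\top\gamma\ge0\text{ for all }x\in\mathcal X\}$.

**Assumption 2.** The increments $\beta(s')-\beta(s)$, $s<s'$, lie in a closed convex cone $\Gamma$ with $\{0\}\ne\Gamma\subset\mathcal X^+$.

With an intercept, the choice $\Gamma=\mathcal X^+$ adds nothing to Assumption 1. Define
$$R(x)=\max_{S(d)=1}|x^\top d|,\qquad t(x)=\min_{\gamma\in\Gamma,\ S(\gamma)=1}x^\top\gamma,\qquad H(x)=\frac{R(x)}{t(x)}\ge1.$$
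The quantity $R(x)$ measures how far we extrapolate. Since $S(\gamma)=\bar x^\top\gamma$ on $\Gamma$, the quantity $t(x)$ bounds from below the ratio of quantile spacings at $x$ to those at $\bar x$. It is positive throughout the interior of the convex cone generated by $\mathcal X$.

Smaller cones also cover boundary points, such as those produced by polynomial basis functions. Suppose $Y(x)=\alpha^\top x+(\sigma^\top x)\zeta$ for a noise variable $\zeta$, with $\sigma^\top x>0$ on $\mathcal X$. Taking $\Gamma$ to be the ray through $\sigma$ gives $t(x)=\sigma^\top x/\sigma^\top\bar x>0$ on all of $\mathcal X$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $t(x)>0$, and $Y(x)$ has a density bounded by $\bar f$. For any $r$ with $24\Delta+1/m<r<1/4$, QRGMM satisfies*
$$K(x)\le4r+4H(x)\,r\log\left(1+\frac{\bar f\,[Q(1-r|x)-Q(r|x)]}r\right).$$

If $\mathbb E|Y(x)|^a<\infty$ for some $a>0$, Markov's inequality shows that the logarithm is $O(\log(1/r))$. For bounded $p$, $\kappa$, and $H(x)$, and for $m\ge\sqrt n$, we obtain $K(x)=O_{\mathbb P}(n^{-1/2}\log n)$. The algorithm does not need to know $\Gamma$.

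### 6.2. Post-processing with Projection

For $b,b'\in\mathbb R^p$, write
$$b\preceq b'\quad\Longleftrightarrow\quad\bar x^\top(b'-b)\ge\tfrac12S(b'-b).$$
The following step replaces the fitted coefficients by a nearby noncrossing sequence. Noncrossing constraints are well known (Bondell et al. 2010). Here closeness is measured by a shift of levels, and the constraints serve to improve the rate.

**Algorithm 2 (QRGMM with projection).**

- **Offline stage.** Compute the $\tilde\beta(\tau_j)$. Find the smallest integer $k\ge1$ for which there are $b_1,\dots,b_{m-1}$ satisfying
$$b_{j+1}-b_j\in\Gamma,\qquad\tilde\beta(\tau_{j-k})\preceq b_j\preceq\tilde\beta(\tau_{j+k}).$$
  Any constraint with an index outside $\{1,\dots,m-1\}$ is omitted. Interpolate any such sequence as in Algorithm 1.
- **Online stage.** Proceed as in Algorithm 1.

The value $k=m-1$ is always feasible. For each $k$ the problem is convex, and it is a linear program when $\Gamma$ is polyhedral. The online cost is unchanged.

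**Theorem 4.** *Fix a cone $\Gamma$ as in Assumption 2.*

*(4.a) Under Assumptions 1 and 2, Algorithm 2 satisfies, for all $x\in\mathcal X$ with $t(x)>0$,*
$$K(x)\le H(x)\left(336\,\Delta+\frac{15}m\right).$$

*(4.b) Suppose $t_0=\min_i t(x_i)>0$. For every such $x$, every metamodeling method, and every $\delta\in(0,1/8]$, some simulator satisfying Assumptions 1 and 2 has*
$$\mathbb P\left(K(x)\ge c\min\left\{1,\frac{t_0H(x)}\kappa\sqrt{\frac{\log(1/\delta)}n}\right\}\right)\ge\delta,$$
*where $c>0$ is universal.*

By Lemma 1, the minimax expected error at $x$ is therefore $\min\{1,H(x)/\sqrt n\}$, up to factors depending only on $p$, $\kappa$, and $t_0$.

In Section 5.2, taking $\Gamma=\mathcal X^+$ gives $R(x^*)\le6$ and $t(x^*)\ge1/3$. With $m\ge\sqrt n$, Algorithm 2 thus converges at the root-$n$ rate on the simulators for which QRGMM is arbitrarily slow.

## 7. Conclusions

Inside the design hull, QRGMM learns the entire output distribution at the optimal rate, with no regularity conditions on that distribution. Its error grows at most linearly with misspecification. Outside the hull it can be arbitrarily slow, and an offline projection restores the root-$n$ rate.

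Two questions remain open. We have shown that the factor $\sqrt p$ is necessary over a region of covariates, but not that it is necessary at a single covariate value. Our results also concern scalar outputs and models that are linear in their coefficients. Multidimensional outputs and neural network models will need further ideas.

# Supplementary Materials

## EC.1. Proof of Theorem 1 (Rate of Convergence)

### EC.1.1. Proof of Lemma 1

Let $T=\{(x_i^\top d/\sqrt n)_{i\le n}:\|d\|_n\le1\}$, the Euclidean unit ball of a $p$-dimensional subspace of $\mathbb R^n$. Put
$$Z=\sup_{c\in T,\ s\in[0,1]}\Big|\sum_i c_i^+(\mathbb I\{U_i\le s\}-s)\Big|.$$
Then $\Delta\le\kappa Z/\sqrt n$.

Let $\epsilon_i$ be independent random signs. We use three inequalities from Ledoux and Talagrand (1991).

- *Symmetrization* (Lemma 6.3): for independent integrable random vectors, $\mathbb E\|\sum_i(V_i-\mathbb EV_i)\|\le2\mathbb E\|\sum_i\epsilon_iV_i\|$.
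- *Lévy's inequality* (Proposition 2.3): for independent symmetric random vectors, $\mathbb E\max_k\|\sum_{i\le k}V_i\|\le2\mathbb E\|\sum_iV_i\|$.
- *Contraction* (Theorem 4.12): $\mathbb E\sup_T|\sum_i\epsilon_i|c_i||\le2\mathbb E\sup_T|\sum_i\epsilon_ic_i|$.

Apply symmetrization, condition on the $U_i$, and apply Lévy's inequality with the summands arranged in increasing order of $U_i$. Then use $c_i^+=(c_i+|c_i|)/2$ and contraction. This gives
$$\mathbb EZ\le4\,\mathbb E\sup_T\Big|\sum_i\epsilon_ic_i^+\Big|\le6\,\mathbb E\sup_T\Big|\sum_i\epsilon_ic_i\Big|\le6\sqrt p.$$
The last supremum is the length of the projection of $(\epsilon_i)$ onto the span of $T$, and its mean square is $p$.

For the tail bound we use Theorem 6.7 of Boucheron et al. (2013). Let $W$ be a function of independent variables, and let $W_i$ be its infimum over the $i$th variable. The theorem states that if $\sum_i(W-W_i)^2\le1$, then $\mathbb P(W>\mathbb EW+z)\le e^{-z^2/2}$.

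Let $W$ be the supremum defining $Z$, restricted to finitely many pairs $(c,s)$. If it is attained at $(c,s)$, then $0\le W-W_i\le c_i^+$, so the condition holds. Letting the finite set increase to a countable dense set gives $\mathbb P(Z>6\sqrt p+z)\le e^{-z^2/2}$. ∎

### EC.1.2. Proof of Proposition 1

Put $b=\tilde\beta(\tau)$. The subgradient condition provides $a_i\in[0,1]$ such that
$$\sum_i(a_i-\tau)x_i=0,\qquad a_i=1\text{ if }y_i<x_i^\top b,\qquad a_i=0\text{ if }y_i>x_i^\top b.\tag{EC.1}$$
The $1-a_i$ are the regression rank scores of Gutenbrunner and Jurečková (1992). By (1),
$$U_i\le s-\omega'\ \Rightarrow\ y_i\le x_i^\top\beta(s),\qquad U_i\ge s+\omega'\ \Rightarrow\ y_i\ge x_i^\top\beta(s).\tag{EC.2}$$

First take $w=b-\beta(\tau+\varepsilon)$. Set $\eta=2\Delta+\omega'$. If $\varepsilon\le\eta$, then (2) is immediate. Otherwise, introduce the intermediate level $\theta=\tau+\eta$ and let $v=b-\beta(\theta)$. Write $v_i=x_i^\top v$ and $w_i=x_i^\top w$. Admissibility gives $v_i\ge w_i$. We claim that
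$$a_iv_i\ge v_i^+\mathbb I\{U_i\le\theta-\omega'\}+w_i^+\mathbb I\{\theta-\omega'<U_i\le\tau+\varepsilon-\omega'\}-v_i^-\mathbb I\{U_i\le\theta+\omega'\}.$$

- If $v_i>0$, the right side is at most $v_i$. Whenever it is positive, (EC.2) gives $y_i<x_i^\top b$, so $a_i=1$.
- If $v_i<0$, only the last term remains. When $U_i>\theta+\omega'$, (EC.2) gives $a_i=0$. Otherwise we use $a_i\le1$.
- If $v_i=0$, both sides vanish.

Average the claim over $i$, and apply (EC.1) and the definition of $\Delta$:
$$\begin{aligned}\tau[S_+(v)-S_-(v)]\ge{}&(\theta-\omega')S_+(v)-(\theta+\omega')S_-(v)-2\Delta S(v)\\&+(\varepsilon-\eta)S_+(w)-2\Delta S(w).\end{aligned}$$
If $\theta+\omega'>1$, the bound on the term involving $v_i^-$ holds trivially.

Because $\theta-\omega'-\tau=2\Delta$, the terms in $S_+(v)$ cancel. What remains is
$$(\varepsilon-\eta)S_+(w)\le2\eta S_-(v)+2\Delta S(w).$$
Since $S_-(v)\le S_-(w)$, we obtain $\varepsilon S_+(w)\le(2\eta+2\Delta)S(w)$, which is (2).

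For the other choice of $w$, replace $(y_i,U_i,\tau,b,\beta(\cdot))$ by $(-y_i,1-U_i,1-\tau,-b,-\beta(1-\cdot))$. This preserves optimality, admissibility, (EC.2), and the value of $\Delta$, which are all that the argument used. ∎

### EC.1.3. Proof of Lemma 2

Put $r=\varepsilon+1/m$. Each $\hat q(u)$ is a convex combination of values $q_j$ with $|\tau_j-u|\le1/m$. Hence $q(u-r)\le\hat q(u)\le q(u+r)$.

Let $G$ be the distribution function of $q(U)$. If $u<G(y)-r$, then $\hat q(u)\le y$. If $u>G(y)+r$, then $\hat q(u)>y$. Thus $|\mathbb P(\hat q(U)\le y)-G(y)|\le r$.

Sorting preserves the hypothesis, because both bounding sequences are nondecreasing in $j$. ∎

### EC.1.4. Proof of Theorem 1

Take $\omega'>\omega$. Choose an admissible $\beta$ for which the supremum in the definition of $\omega$ is less than $\omega'$. For $y=x_i^\top\beta(s)$, monotonicity gives
$$\mathbb P(x_i^\top\beta(U)<y)\le s\le\mathbb P(x_i^\top\beta(U)\le y).$$
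Therefore $\mathbb P(Y(x_i)<y)<s+\omega'$ and $F(y|x_i)>s-\omega'$. These inequalities imply (1).

Fix $x$ with $D(x)>0$, and let $\varepsilon>(6\Delta+2\omega')/D(x)$. If either vector $w$ in Proposition 1 had $x^\top w>0$, then $S_+(w)\ge D(x)S(w)>0$, contradicting (2). Hence
$$x^\top\beta(\tau-\varepsilon)\le x^\top\tilde\beta(\tau)\le x^\top\beta(\tau+\varepsilon)\qquad\text{for all }\tau\in(0,1).$$

Lemma 2 and the triangle inequality give $K(x)\le\varepsilon+1/m+\omega'$, with or without rearrangement. Let $\varepsilon$ and then $\omega'$ decrease to their lower limits. Since $D(x)\le1$, this proves (1.a). Part (1.b) follows from Lemma 1. ∎

### EC.1.5. Proof of Corollary 1

By the uniform law of large numbers, $S_\pm(d)$ and $\|d\|_n^2$ converge almost surely to their expectations, uniformly over the unit sphere. Nonsingularity then gives a finite limit for $\kappa$.

If $d\ne0$ and $\mathbb E(x_1^\top d)^+=0$, then $x^\top d<0$ throughout the interior of the cone. Thus $\mathbb E(x_1^\top d)^+$ has a positive minimum on the compact set $\{(x,d):x\in C,\ \|d\|=1,\ x^\top d\ge0\}$. It follows that $\liminf_n\inf_{x\in C}D(x)>0$ almost surely. Apply Theorem 1 conditionally on the design. ∎

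### EC.1.6. Proof of Proposition 2

For $\varepsilon<\tau<1-\varepsilon$, put $b=\tilde\beta(\tau)$ and
$$v=b-\beta(\tau),\quad w=b-\beta(\tau+\varepsilon),\quad w'=\beta(\tau-\varepsilon)-b,\quad\gamma=\beta(\tau+\varepsilon)-\beta(\tau-\varepsilon).$$
A subscript $i$ again denotes the inner product with $x_i$. Checking the sign of $v_i$ as in Section EC.1.2 gives
$$v_i(a_i-\mathbb I\{U_i\le\tau\})\ge w_i^+\mathbb I\{\tau<U_i\le\tau+\varepsilon\}+(w_i')^+\mathbb I\{\tau-\varepsilon<U_i\le\tau\}.$$
Average over $i$. Using (EC.1), the definition of $Z$, and $|w_i|,|w_i'|\le|v_i|+\gamma_i$, we get
$$\varepsilon[S_+(w)+S_+(w')]\le\frac{2Z}{\sqrt n}\big(3\|v\|_n+2\|\gamma\|_n\big).$$

Let $h_n=\sup_{c\in T}\max_i|c_i|$. The design conditions imply $h_n\to0$. Multiply the inequality $|v_i|\le\gamma_i+w_i^++(w_i')^+$ by $|v_i|$ and average. Since $|v_i|\le\sqrt n\,h_n\|v\|_n$, the Cauchy–Schwarz inequality yields
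$$\|v\|_n\le\|\gamma\|_n+\frac{2h_nZ}\varepsilon\big(3\|v\|_n+2\|\gamma\|_n\big).$$
Take $\varepsilon=\sqrt{h_n}$. With probability tending to one, $12h_nZ\le\varepsilon$. On that event $\|v\|_n\le3\|\gamma\|_n$ for all $\tau\in(\varepsilon,1-\varepsilon)$.

For large $n$, the norms $\|\cdot\|_n$ are uniformly equivalent to the Euclidean norm. Hence $\hat\beta(u)\to\beta(u)$ in probability at each continuity point $u$ of $\beta$. This covers almost every $u$, because each $x_i^\top\beta$ is monotone and the $x_i$ span $\mathbb R^p$.

If $F(\cdot|x)$ is continuous at $y$, then $x^\top\beta(u)\ne y$ for almost every $u$. Dominated convergence gives $\mathbb E|\hat F(y|x)-F(y|x)|\to0$. If $F(\cdot|x)$ is continuous everywhere, monotonicity gives, for each integer $J\ge2$,
$$K(x)\le\frac1J+\max_{1\le j<J}\big|\hat F(Q(j/J|x)|x)-j/J\big|.$$
Therefore $\mathbb EK(x)\to0$. ∎

## EC.2. Proofs for Section 5

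### EC.2.1. Proof of Theorem 2

We use two standard testing bounds (Tsybakov 2009, Chapter 2). Suppose that $J$ laws have pairwise Kullback–Leibler divergences at most $A$. Every test has maximal error probability at least $1-(A+\log2)/\log J$ (Fano). When $J=2$, this probability is at least $e^{-A}/4$ (Bretagnolle–Huber).

Two normal laws of equal variance, with means $a$ standard deviations apart, have Kolmogorov distance
$$2\Phi(a/2)-1\ge\tfrac13\min\{1,a\}.\tag{EC.3}$$

Given $d\ne0$, change its sign if necessary so that $\bar x^\top d\ge0$. Put $\lambda_i=1+\frac12\operatorname{sign}(x_i^\top d)$ and $x=\sum_i\lambda_ix_i/\sum_i\lambda_i\in\mathcal X$. If $x^\top d'\ge0$, then $3S_+(d')\ge S_-(d')$, so $D(x)\ge1/4$. Moreover,
$$x^\top d\ge S(d)/3\ge\|d\|_n/(3\kappa).$$

Consequently, if $\|\theta-\theta'\|_n\ge r$, the two output laws are at distance at least $g(r)=\frac13\min\{1,r/(3\kappa)\}$ at some point of depth at least $1/4$. A metamodel with error below $g(r)/2$ at all such points identifies $\theta$ within any $r$-separated set. The divergence between the laws of the datasets is $n\|\theta-\theta'\|_n^2/2$.

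First take two parameters at distance $r$, where
$$r^2=\frac{2\log(1/(4\delta))}n\ge\frac{2\log(1/\delta)}{3n}.$$
The Bretagnolle–Huber bound shows that, for one of them, the error is at least $g(r)/2$ with probability at least $\delta$.

For $p\ge4$, also take $r^2=p\log2/(32n)$. By volume comparison, a ball of radius $2r$ contains an $r$-separated set of at least $2^p$ points. Their divergences are at most $8nr^2=p\log2/4$. Fano's bound shows that, for one of them, the error is at least $g(r)/2$ with probability at least $1/2$.

For $p\le3$ we have $p\le2\log(1/\delta)$, so the first construction suffices. Otherwise use the construction with the larger $r$. ∎

### EC.2.2. Proof of Proposition 3

Identify $d$ with the affine function $d(z)=(1,z)d$. Since $n\le3N$,
$$\max_i|x_i^\top d|\le3(|d(0)|+|d(1)|)\le9S(d).$$
Hence $\|d\|_n^2\le9S(d)^2$ and $\kappa\le3$.

Suppose $d\ne0$ and $d(2)\ge0$. If the slope $s$ is positive, then $nS_+(d)\ge Ms$ and $nS_-(d)\le3Ns$, with equality when $d(2)=0$. If $s\le0$, then $S_+(d)\ge S_-(d)$. Thus $D(x^*)=M/(M+3N)$.

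Below, $G_z(s)$ counts the runs at $z$ with $U_i\le s$, and $\ell_z$ is the value of a line at $z$. Note that $\ell_2=2\ell_1-\ell_0$ and $\ell_3=3\ell_1-2\ell_0$.

**Part (3.a).** Use the quantile function
$$Q(u)=\begin{cases}u-10,&u\le1/2,\\ \exp\{2\sqrt N(u-1)\},&u>1/2.\end{cases}$$
Let $E$ be the event that $|G_3(1/2)-M/2|\le\sqrt N$ and that, for all $s\in[1/2,3/4]$,
$$G_0(s)\le Ns-5\sqrt N,\qquad Ns+8\sqrt N\le G_1(s)\le Ns+20\sqrt N.$$
The condition on $G_3$ has probability at least $3/4$ by Chebyshev's inequality. The Brownian bridge gives positive probability to every uniform neighborhood of a continuous function vanishing at 0 and 1. Donsker's theorem and independence therefore bound $\mathbb P(E)$ below by a universal positive constant for large $N$.

Work on $E$. Let $L=\min\{1/4,\sqrt N/M\}$, and take $\tau$ in
$$I=(1/2+26/\sqrt N,\ 1/2+L].$$
For large $N$, we have $|I|\ge L/2$.

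The loss of the runs at $z=3$ is convex in $\ell_3$. On $[-9,0]$ it is affine with slope $B=G_3(1/2)-M\tau$, and $|B|\le2\sqrt N$. Replacing this loss by that affine function gives a minorant of the objective that separates in $\ell_0$ and $\ell_1$. Its minimizers are characterized by
$$\#\{y_i<\ell_0\}\le N\tau+2B\le\#\{y_i\le\ell_0\},\qquad\#\{y_i<\ell_1\}\le N\tau-3B\le\#\{y_i\le\ell_1\},$$
where the counts are over the runs at $z=0$ and $z=1$, respectively. Both middle terms lie in $(0,N)$ for large $N$, so minimizers exist. On $E$,
$$G_0(\tau)<N\tau+2B,\qquad G_1(1/2)<N\tau-3B<G_1(\tau-1/\sqrt N).$$
Hence every minimizer of the minorant satisfies
$$Q(\tau)<\ell_0<1,\qquad0<\ell_1\le Q(\tau-1/\sqrt N)=e^{-2}Q(\tau).$$
It follows that $\ell_3\in(-2,0)$, where the minorant equals the objective. The two problems therefore have the same minimizers, and all of them have $\ell_2\in(-1,0)$.

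The generated law at $x^*$ thus gives mass at least $|I|-2/m$ to $(-1,0)$, an interval of true probability zero. So $K(x^*)\ge|I|/2-1/m$. Combining this with (3) gives $K(x^*)\ge|I|/6\ge L/12$. Finally, $1/(D(x^*)\sqrt n)\le3\sqrt N/M$, with both sides infinite when $M=0$.

**Part (3.b).** Choose $r_N\downarrow0$ with $r_N\ge\max\{24a_N,N^{-1/2}\}$. Choose a positive continuous function $g$ on $(0,1]$ such that $g(s)\ge2N$ whenever $s\le r_N$. This is possible because $r_N\to0$. For every $x$, set
$$Q(u|x)=Q(u)=\exp\Big(-\int_u^1g(s)\,ds\Big).$$
The coefficient curve $(Q(u),0)$ is continuous. The density does not depend on $x$, and it is continuous and positive on the interior of its support. The design is bounded, with a constant nonsingular second-moment matrix. Hence Assumptions 1–3 of Hong et al. hold. Also, $F(0|x)=0$.

For a grid level $\tau\in[r_N/2,r_N]$, consider the event
$$G_0(\tau)<N\tau<G_1(\tau-1/N).$$
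The two counts are independent binomial variables whose variances diverge uniformly in $\tau$. By the central limit theorem, the probability of this event tends uniformly to $1/4$. It is therefore at least $1/5$ for large $N$.

Since $M=0$, the fitted values $\ell_0$ and $\ell_1$ are positive sample quantiles. On the event, $\ell_0>Q(\tau)$ at level $\tau$. Moreover, $\ell_1\le Q(\tau-1/N)\le e^{-2}Q(\tau)$ at every level up to $\tau$.

The prediction at $x^*$ is thus at most $(2e^{-2}-1)Q(\tau)$ at level $\tau$. It is at most $2e^{-2}Q(\tau)$ at the preceding grid level, if there is one. Since $4e^{-2}<1$, the interpolant is negative on $[\tau-1/(2m),\tau]$.

There are at least $mr_N/2-1$ such grid levels, so
$$\mathbb EK(x^*)\ge\mathbb E\hat F(0|x^*)\ge\frac{r_N}{20}-\frac1{10m}.$$
Together with (3), this gives $\mathbb EK(x^*)\ge r_N/24\ge a_N$. ∎

## EC.3. Proofs for Section 6

The set $\{d:0\preceq d\}$ is a convex cone containing $\Gamma$. Hence $\preceq$ is transitive and is preserved by convex combinations.

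Since $\bar x^\top w=S_+(w)-S_-(w)$, the relation $w\preceq0$ is equivalent to $S_+(w)\le S(w)/4$. Proposition 1 with $\omega'=0$ therefore gives, for $\varepsilon>24\Delta$,
$$\beta(\tau-\varepsilon)\preceq\tilde\beta(\tau)\preceq\beta(\tau+\varepsilon),\tag{EC.4}$$
each relation holding whenever its levels lie in $(0,1)$.

Fix $x$, and abbreviate $R(x),t(x),H(x),Q(\cdot|x)$ to $R,t,H,Q$. The definitions give
$$|x^\top d|\le2R\,\bar x^\top d\quad(0\preceq d),\qquad x^\top\gamma\ge t\,\bar x^\top\gamma\quad(\gamma\in\Gamma).\tag{EC.5}$$

### EC.3.1. Proof of Theorem 3

Apply (EC.4) with $\varepsilon=r-1/m$ and interpolate. For $u\in(r,1-r)$, this gives $\beta(u-r)\preceq\hat\beta(u)\preceq\beta(u+r)$. By (EC.5), for either sign,
$$|x^\top\hat\beta(u)-Q(u\pm r)|\le2H\,[Q(u+r)-Q(u-r)].\tag{EC.6}$$

Fix $y$ and put $s=F(y|x)$. If $s\le4r$, then $s-\hat F(y|x)\le4r$. Otherwise, let
$$B=\{u\in[2r,s-2r]:x^\top\hat\beta(u)>y\},$$
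so that $s-\hat F(y|x)\le4r+|B|$.

The function $\phi(u)=y-Q(u)$ is nonincreasing, and the density bound gives $\phi(s-r)\ge r/\bar f$. For $u\in B$, (EC.6) implies
$$\phi(u-r)\le2H\,[\phi(u-r)-\phi(u+r)].$$
Thus $\log\phi(u-r)-\log\phi(u+r)\ge1/(2H)$ on $B$. This difference is nonnegative on all of $[2r,s-2r]$. Integrating,
$$\frac{|B|}{2H}\le\int_r^{3r}\log\phi-\int_{s-3r}^{s-r}\log\phi\le2r\log\frac{\phi(r)}{\phi(s-r)}.$$
Moreover,
$$\frac{\phi(r)}{\phi(s-r)}=1+\frac{Q(s-r)-Q(r)}{\phi(s-r)}\le1+\frac{\bar f\,[Q(1-r)-Q(r)]}r.$$
This bounds $s-\hat F(y|x)$.

To bound $\hat F(y|x)-s$, repeat the argument with $\phi(u)=Q(u)-y$ and $B=\{u\in[s+2r,1-2r]:x^\top\hat\beta(u)\le y\}$, interchanging $u-r$ and $u+r$. ∎

### EC.3.2. Proof of Theorem 4

**Part (4.a).** Write $\beta_j=\beta(\tau_j)$, $k_0=\lfloor24m\Delta\rfloor+1$, and $\ell=2k_0$. By (EC.4), the true sequence $(\beta_j)$ is feasible at $k_0$. Hence $k\le k_0$. The constraints and a second use of (EC.4) give
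$$b_j\preceq\beta_{j+\ell},\qquad\beta_j\preceq b_{j+\ell}\qquad(1\le j\le m-1-\ell).\tag{EC.7}$$

Let $J=\lceil1+2H\rceil$, and suppose $j+(2J-1)\ell\le m-1$. For $r=0,\dots,2J-1$, put
$$z_r=\begin{cases}b_{j+r\ell},&r\text{ even},\\ \beta_{j+r\ell},&r\text{ odd}.\end{cases}$$
By (EC.7), $z_0\preceq z_1\preceq\dots\preceq z_{2J-1}$. The numbers $g_r=\bar x^\top(z_{r+1}-z_r)$ are therefore nonnegative. Let $G$ be their sum. Among the $J$ even indices, there is one with $g_r\le G/J$.

For this $r$, both $z_r-z_0$ and $z_{2J-1}-z_{r+1}$ lie in $\Gamma$, because each is an increment of a single sequence. Hence (EC.5) gives
$$x^\top(z_{2J-1}-z_0)\ge t(G-g_r)-2Rg_r\ge tG\Big(1-\frac{1+2H}J\Big)\ge0.$$

The argument is symmetric in the two sequences. With $\varepsilon=(2J-1)\ell/m$, we conclude that
$$Q(\tau_j-\varepsilon)\le x^\top b_j\le Q(\tau_j+\varepsilon)\qquad\text{for all }j.$$
Since $2J-1\le7H$, we have $\varepsilon\le14H(24\Delta+1/m)$. Lemma 2 completes the proof.

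**Part (4.b).** Choose $\sigma\in\Gamma$ with $S(\sigma)=1$ and $x^\top\sigma=t$. Then $x_i^\top\sigma\ge t_0$ for all $i$. For every $\theta$, the curve $\beta(\tau)=\theta+\sigma\Phi^{-1}(\tau)$ defines a simulator satisfying Assumptions 1 and 2.

Compare $\theta=0$ with $\theta=d$, where $d$ is chosen so that
$$|x^\top d|=R\,S(d),\qquad\|d\|_n^2=\frac{2t_0^2\log(1/(4\delta))}n.$$
The divergence between the laws of the datasets is at most $n\|d\|_n^2/(2t_0^2)=\log(1/(4\delta))$.

At $x$, the two output laws are normal with standard deviation $t$. Their means are $HS(d)\ge H\|d\|_n/\kappa$ standard deviations apart. By (EC.3) and the Bretagnolle–Huber bound, one of the two simulators satisfies
$$\mathbb P\Big(K(x)\ge\tfrac16\min\{1,H\|d\|_n/\kappa\}\Big)\ge\delta.$$
Since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$, the result follows. ∎
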